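# Only Gauss Noise Has Gauss Privacy Loss at Every Shift: The Limits of Exact Privacy Loss Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The privacy loss class of Sommer, Meiser and Mohammadi summarizes a mechanism by three numbers. Under composition this summary is exact for the Gauss mechanism, whose privacy loss distribution (PLD) is a Gauss distribution. We prove a converse: if additive noise on $\mathbb R^d$ has a Gauss PLD for every shift of the input, then it is Gauss noise. We assume no smoothness, symmetry or moments, and nothing about how the PLD depends on the shift. We then derive a tight lower bound for privacy accounting. Consider any non-Gauss noise whose Rényi divergences grow subexponentially in the order, as they do under pure or concentrated differential privacy. Every continuous summary that determines the exact privacy of $n$ runs, with arbitrary shifts along a suitable line segment, needs $n$ real numbers. This is as many as the list of shifts itself. Hence, among noise distributions with such growth, only Gauss noise fits into a finite-dimensional family of PLDs with a continuous parametrization and composition rule.

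**Keywords:** differential privacy, privacy loss, Gauss mechanism, composition, lower bounds

## 1 Introduction

A privacy accountant compresses a long history of data releases into a short state, from which it computes approximate differential privacy (ADP) guarantees. For the Gauss mechanism the compression loses nothing, even if sensitivity and noise scale change in every round. This matters, for instance, when a separate account is kept for each individual [14].

Sommer, Meiser and Mohammadi [20] explained this through the *privacy loss distribution* (PLD). Composition convolves PLDs, and the Gauss mechanism has Gauss PLDs. For other mechanisms they introduced the *privacy loss class*, which consists of a mean, a variance and the mass of the distinguishing events. They proved that the class describes many compositions approximately, and asked which other distributions are closed under convolution.

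Their exact analysis could conceivably be extended in two ways. Some other noise might also have Gauss PLDs, or a class with more than three parameters might be exact for noise that does not. We rule out the first possibility when all shifts are allowed, and the second under a growth condition.

### 1.1 Contribution

(*a*) We prove that Gauss noise is the only noise on $\mathbb R^d$ with a Gauss PLD at every shift (Theorem 1). Equivalently, no other noise fits Gaussian differential privacy [9], or the linear Rényi curve of zero-concentrated differential privacy (zCDP) [5], with equality at every shift. This is our main result, and it needs no further assumption.

(*b*) We prove a dichotomy for continuous one-parameter families of mechanisms that start at perfect privacy, never become perfectly distinguishing, and have subexponential Rényi growth. Either the privacy loss class is already exact, or every continuous exact summary of $n$ runs needs $n$ real numbers (Theorem 2). Exponential growth at any positive rate allows a counterexample.

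(*c*) We combine both results into a lower bound for additive noise (Theorem 3). It answers the closure question of [20] for noise with subexponential Rényi growth and for continuous composition rules (Corollary 1).

**Informal Theorem 3:** *Consider additive noise whose Rényi divergence of order $\alpha$ grows like $e^{o(\alpha)}$. For Gauss noise, one number describes every composition exactly. For any other such noise, there is a segment of shifts on which no continuous summary with fewer than $n$ numbers describes all $n$-fold compositions exactly.*

## 2 Overview

**The unknown variance:** A noise density $p$ has Gauss PLDs if and only if there is a function $\rho$ with

$$\int p(x)^{1-\alpha}p(x+t)^{\alpha}\,dx=e^{-\alpha(1-\alpha)\rho(t)^2/2}\qquad(\alpha\in\mathbb C,\ t\in\mathbb R^d).\tag{1}$$

If $\rho^2$ were known to be quadratic, Cramér's decomposition theorem at $\alpha=1/2$ would finish the proof. The difficulty is that $\rho$ is unknown. It cannot be determined one direction at a time: there is a smooth noise whose PLDs along one axis are all Gauss, with variance $s^2+2-2\cos s$ at shift $s$ (Appendix A.2).

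We first show that $\rho$ resembles a norm at large distances. This determines the growth of the Laplace transform of $p^\alpha$ at real arguments. Equation (1) yields a product formula for these transforms, and subharmonicity turns their real growth into Fourier *decay*. Thus $e^{-\lambda\rho^2}$ is entire for an interval of $\lambda$, which forces $\rho^2$ to be quadratic.

**The lower bound:** Under our growth condition, the transform of a non-Gauss PLD has a complex zero. Composition multiplies transforms, so it keeps all zeros. As a family approaches a Gauss PLD, its zeros leave every disc. We can therefore give each of $n$ runs its own disc and recover $n$ independent quantities from the composition.

**Scope:** Like [20], we study independent composition on a fixed pair of inputs. The lower bound concerns runs with different parameters and exact answers. It does not exclude accurate approximations.

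## 3 Related Work

The Gauss shape of the Gauss mechanism's privacy loss underlies concentrated differential privacy [5, 11]. Balle and Wang [4] and Sommer et al. [20] derived the exact ADP formula, and Dong, Roth and Su [9] built a privacy notion on it. Theorem 1 is the converse of their common starting point.

Awan and Vadhan [3] constructed noise that matches a prescribed trade-off function at one sensitivity. Closest to Theorem 1, Awan and Dong [2] proved that this canonical noise is unique among symmetric log-concave distributions on the line. Our theorem uses all shifts, but needs neither log-concavity nor symmetry, and holds in every dimension. Dong, Su and Zhang [10] showed that many high-dimensional noises behave *approximately* like Gauss noise.

Pandey, Maleki and Kulkarni [18] identified the infinitely divisible limits of compositions, including Poisson limits. Regehr et al. [19] characterized free natural privacy filters through families that remain totally ordered under composition. Numerical accountants work with discretized PLDs or with characteristic functions [21]. Murtagh and Vadhan [16] proved that optimal heterogeneous composition is #P-hard. Our bound concerns the size of the state rather than the running time, and holds for each admissible noise individually.

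Theorem 2 is in the spirit of the Pitman–Koopman–Darmois theorem on sufficient statistics. It rests on Ostrovskii's extension [17] of Marcinkiewicz's theorem, as stated by Eremenko and Fryntov [12]. We borrow the model of continuous summaries from nonlinear approximation [8]. Asymptotic norms of subadditive functions and limits of subharmonic functions are standard tools. To our knowledge, Theorems 1–3 are new.

## 4 Privacy Loss and Accountants

This section fixes the model. Proofs of all numbered statements are in Appendix B.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\Phi$ for the standard normal distribution function. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on $\mathbb C^d$. A point mass counts as a Gauss distribution.

### 4.1 Privacy Loss Distributions

**Definition 4.1** (PLD and class [20]). *Let $A,B$ have densities $a,b$ with respect to a common measure. The PLD $\omega$ of $A$ over $B$ is the law of $\ln(a/b)\in\mathbb R\cup\{\infty\}$ under $A$. Its inner distribution is $\omega$ conditioned on $\mathbb R$. Its privacy loss class is $(\mu,\sigma^2,\omega(\infty))$, where $\mu$ and $\sigma^2$ are the mean and variance of the inner distribution. We call $\omega$ a Gauss PLD if $\omega(\infty)=0$ and the inner distribution is Gauss.*

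The *ADP-graph* of $\omega$ is

$$\delta(\varepsilon)=\int(a-e^\varepsilon b)_+=\mathbb E_{Y\sim\omega}(1-e^{\varepsilon-Y})_+,\qquad\varepsilon\in\mathbb R.$$

Negative $\varepsilon$ encode the reverse order of the pair. The graph determines $\omega$, since $u\,\delta(-\ln u)=\mathbb E(u-e^{-Y})_+$ is the integrated distribution function of $e^{-Y}$.

The *transform* of $\omega$ is $H(\alpha)=\int_{\mathbb R}e^{-\alpha y}\,d\omega(y)$. Independent composition convolves PLDs [20, Theorem 1] and so multiplies transforms. If $A$ and $B$ have the same null sets and $\alpha>1$, the Rényi divergences satisfy

$$H(1-\alpha)=e^{(\alpha-1)D_\alpha(A\|B)},\qquad H(\alpha)=e^{(\alpha-1)D_\alpha(B\|A)}.$$

### 4.2 Additive Noise

A *noise* is any random vector $X$ in $\mathbb R^d$, and we write $P$ for its law. The mechanism $M(x)=x+X$ on inputs with difference $t=x_0-x_1$ has the PLD of $X$ over $X-t$. We denote it by $\omega_t$ and its transform by $H_t$. Rescaling the noise amounts to rescaling $t$.

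**Lemma 1.** *If $\omega_t(\infty)=0$ for all $t$ near $0$, then this holds for all $t$, and $X$ has an everywhere positive density $p$.*

In this case we put $V=-\ln p$ and $L_t(x)=V(x+t)-V(x)$, so that $L_t(X)\sim\omega_t$.

**Definition 4.2** (Subexponential Rényi growth). *A noise has subexponential Rényi growth if there is an $r>0$ such that, for every $c>0$, some constant $C$ satisfies $D_\alpha(X\|X-t)\le Ce^{c\alpha}$ for all $\alpha>1$ and $|t|\le r$.*

Every noise that provides pure differential privacy or zCDP for queries of some positive sensitivity has this property.

### 4.3 Accountants

**Definition 4.3** (Regular family). *Pairs $(A_s,B_s)_{s\in[0,1]}$ with PLDs $\omega_s$ and transforms $H_s$ form a regular family if*

1. *$A_s$ and $B_s$ are continuous in total variation, and $A_0=B_0$;*
2. *$\omega_s(\infty)<1$ for all $s$;*
3. *for every $c>0$ there is a $C$ with $\ln H_s(\alpha)\le Ce^{c|\alpha|}$ for all $s$ and all real $\alpha$.*

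For $\mathbf s\in[0,1]^n$, let $\delta_{\mathbf s}$ be the ADP-graph of $\omega_{s_1}*\dots*\omega_{s_n}$.

**Definition 4.4** (Accountant). *An accountant for $n$ runs with $k$ registers is a continuous map $E:[0,1]^n\to\mathbb R^k$. It is exact if $E(\mathbf s)$ determines $\delta_{\mathbf s}$.*

The accountant sees the whole list and need not be additive or efficient. Continuity prevents it from packing several real numbers into the digits of one. Privacy loss classes, lists of cumulants and lists of finite Rényi divergences are examples.

**Lemma 2.** *If $X$ has subexponential Rényi growth, then $(X,X-st)_{s\in[0,1]}$ is a regular family for every $t\in\mathbb R^d$, and $\omega_t(\infty)=0$.*

## 5 Noise with Gauss Privacy Loss

**Theorem 1** (Characterization of the Gauss mechanism). *Let $X$ be any random vector in $\mathbb R^d$. Then $\omega_t$ is a Gauss PLD for every $t\in\mathbb R^d$ if and only if $X\sim\mathcal N(m,\Sigma)$ with $\Sigma$ positive definite.*

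For the rest of this section, assume that all $\omega_t$ are Gauss PLDs. Lemma 1 gives $\mathbb E\,e^{-L_t(X)}=1$. Hence $\omega_t=\mathcal N(\rho(t)^2/2,\rho(t)^2)$ for some $\rho(t)\ge0$, which is Equation (1).

### 5.1 Large Shifts

**Lemma 3** (Asymptotic norm). *The function $\rho$ is continuous and even, and $\rho(0)=0$. There is a norm $\|\cdot\|$ with $\rho(t)\ge\|t\|$ for all $t$ and $\rho(t)=\|t\|+o(|t|)$ as $|t|\to\infty$.*

Let $\|\cdot\|_*$ be the dual norm, and define

$$F(\alpha,\theta)=\int p(x)^\alpha e^{\langle\theta,x\rangle}dx,\qquad G(\lambda,\theta)=\int e^{-\lambda\rho(t)^2/2+\langle\theta,t\rangle}dt.$$

**Lemma 4** (Product formula). *$F$ is holomorphic on $\{0<\operatorname{Re}\alpha<3/2\}\times\mathbb C^d$, and*

$$F(\alpha,\theta)\,F(1-\alpha,-\theta)=G(\alpha(1-\alpha),\theta)\qquad(0<\operatorname{Re}\alpha<1).\tag{2}$$

*For fixed $a\in(0,1)$ and $\lambda>0$, as $\theta\in\mathbb R^d$ tends to infinity,*

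$$\ln F(a,\theta)=\frac{\|\theta\|_*^2}{2a}+o(|\theta|^2),\qquad\ln G(\lambda,\theta)\le\frac{\|\theta\|_*^2}{2\lambda}+o(|\theta|^2).\tag{3}$$

*Moreover, there is a constant $C$ with $\ln F(a,\theta)\le C(1+|\theta|^2)$ for all $a\in[1/2,3/2]$ and $\theta\in\mathbb R^d$.*

### 5.2 From Real Growth to Fourier Decay

To divide by a factor of (2), we need a lower bound on it at complex arguments. Such a bound is available when $\alpha$ and $\theta$ have the same complex phase, up to sign.

**Lemma 5** (No cancellation). *Let $\xi_j\in\mathbb R^d$ with $N_j=\|\xi_j\|_*^2\to\infty$, and fix a real $\tau\neq0$. On the strip $\{z\in\mathbb C:0<\tau\operatorname{Re}z<1\}$, the functions*

$$v_j^\tau(z)=\frac{\ln|F(\tau z,z\xi_j)|}{N_j}-\frac{\operatorname{Re}z}{2\tau}$$

*converge to $0$ in $L^1_{\mathrm{loc}}$.*

A suitable family of analytic discs carries the resulting estimate to real $\alpha$ and imaginary $\theta$.

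**Lemma 6** (Fourier decay). *There is an $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0)$, there are $c,C>0$ with $|F(1-\alpha,i\xi)|\le Ce^{-c|\xi|^2}$ for all $\xi\in\mathbb R^d$.*

## 6 Exact Privacy Loss Classes

### 6.1 Three Registers or the Whole List

**Theorem 2** (Dichotomy). *Consider a regular family.*

1. *If every inner distribution is Gauss, then the privacy loss class of the composition is an exact accountant with three registers, for every $n$.*
2. *Otherwise, for every $n$ there is an $\eta_n>0$ with the following property. For every accountant $E$ with fewer than $n$ registers, there are $\mathbf s,\mathbf s'\in[0,1]^n$ such that*
$$E(\mathbf s)=E(\mathbf s')\quad\text{and}\quad\sup_\varepsilon|\delta_{\mathbf s}(\varepsilon)-\delta_{\mathbf s'}(\varepsilon)|\ge\eta_n.$$

The bound $n$ is tight, because $E(\mathbf s)=\mathbf s$ is exact.

### 6.2 Consequences for Additive Noise

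**Theorem 3** (Lower bound for non-Gauss noise). *Let $X$ be a non-Gauss noise on $\mathbb R^d$ with subexponential Rényi growth. Then there is a $t$ such that $(X,X-st)_{s\in[0,1]}$ falls under Case 2 of Theorem 2. In particular, for every $n$, an exact accountant for $n$ runs needs $n$ registers.*

For $\mathcal N(m,\Sigma)$ and arbitrary shifts $t_i$, in contrast, the single register $\sum_i\langle t_i,\Sigma^{-1}t_i\rangle$ is exact.

**Corollary 1** (Closure under convolution). *Let $X$ have subexponential Rényi growth, and let $(\pi_\theta)_{\theta\in\Theta}$ be a family of PLDs with $\Theta\subseteq\mathbb R^k$. Suppose that $\omega_t=\pi_{f(t)}$ and $\pi_\theta*\pi_{\theta'}=\pi_{g(\theta,\theta')}$ for continuous maps $f:\mathbb R^d\to\Theta$ and $g:\Theta^2\to\Theta$. Then $X$ is Gauss noise.*

Theorem 3 does not bound the size of $t$. For common kinds of noise, the lower bound already holds at arbitrarily high privacy.

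**Lemma 7** (Small shifts). *In Theorem 3, $t$ can be chosen arbitrarily small in each of the following cases:*

1. *$X$ provides pure differential privacy for all small shifts;*
2. *$X$ is log-concave;*
3. *$d=1$ and $X$ has a positive $C^1$ density;*
4. *the mean of $\omega_t$ is real-analytic in $t$ near $0$.*

### 6.3 Mechanisms from the Literature

Randomized response and the Laplace mechanism have bounded, non-constant privacy loss. The truncated Laplace and Gauss mechanisms have bounded, non-constant inner privacy loss as long as the supports overlap. As the privacy parameter or shift varies from $0$, each of these gives a regular family in Case 2.

For differentially private stochastic gradient descent [1], take $A_s=(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(s,\sigma^2)$ and $B_s=\mathcal N(0,\sigma^2)$ with $0<q<1$. Its Rényi divergences are at most those of the Gauss mechanism, so the family is regular. For $s>0$ the privacy loss is non-constant and at least $\ln(1-q)$, so it is not Gauss. Exact accounting for this pair with varying gradient norms therefore needs one register per step.

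Uniform noise on $[0,2]$ with shifts in $[0,1]$ falls under Case 1, since its inner distribution is a point mass. Its Rényi divergences are infinite, so the growth assumption in Theorem 3 cannot simply be dropped.

## 7 Conclusion and Future Work

Gauss privacy loss at every shift characterizes Gauss noise in every dimension. In regular families, adding a fixed number of continuous parameters to an inexact privacy loss class never makes it exact for all compositions.

Two questions remain open. Does Theorem 1 hold for arbitrary noise if only shifts in a ball are considered? Lemma 7 settles four cases. And what is the true size of $\eta_n$? Our general proof gives only positivity, while Appendix A.4 gives an exponentially small lower bound for Laplace noise.

## A Examples

### A.1 Integer Shifts Do Not Suffice

This example is in the spirit of [3]. The map $\pi(x)=2\lfloor x\rfloor+1-x$ reflects each unit interval. It preserves Lebesgue measure and commutes with integer shifts. Let $X$ have the non-Gauss density $\Phi'(\pi(x))$. Then $\pi(X)$ is standard normal and $L_k(X)=k\pi(X)+k^2/2$. So $\omega_k$ is a Gauss PLD for every integer $k$.

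### A.2 One Direction Does Not Suffice

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $X=(Z,W+e^{iZ})$, where $Z$ and $W$ are independent standard normal vectors in $\mathbb R$ and $\mathbb R^2$. For $t=(s,0)$ and $u=e^{iZ}(1-e^{is})\in\mathbb R^2$,

$$L_t(X)=sZ+\tfrac12s^2+\langle W,u\rangle+\tfrac12|u|^2.$$

The value $|u|^2=2-2\cos s$ does not depend on $Z$. Hence $\omega_t$ is a Gauss PLD with variance $s^2+2-2\cos s$.

### A.3 The Growth Condition in Theorem 2 Is Sharp

Fix any $c>0$, and let $A_s$ and $B_s$ be Poisson with means $e^cs$ and $s$ (cf. [18]). Then

$$\ln H_s(\alpha)=s\big(e^{c(1-\alpha)}-(1-\alpha)e^c-\alpha\big).$$

The family satisfies Definition 4.3, except that Condition 3 holds only for rates of at least $c$. Its PLDs are not Gauss for $s>0$, yet the single register $\sum_is_i$ is exact.

### A.4 An Explicit Bound for Laplace Noise

For standard Laplace noise and shifts in $[0,1]$, one may take $\eta_n=6^{-n}/(40n)$.

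The PLD $\omega_s$ has atoms of mass $1/2$ at $s$ and $e^{-s}/2$ at $-s$, and otherwise a density of at most $1/4$. A composition thus has atoms at the points $\sum_i\pm s_i$, and otherwise a density of at most $n/4$.

Let $h=3^{-n}/(2n)$ and $s_i(u)=3^{-i}+hu_i$ for $\|u\|_\infty=1$. If $E$ has fewer than $n$ registers, the Borsuk–Ulam theorem gives a $u$ with $E(\mathbf s(u))=E(\mathbf s(-u))$. Choose signs $e_i$ with $e_iu_i=|u_i|$. The composition for $u$ has an atom at $y_0=\sum_ie_is_i(u)$. Its mass is at least $2^{-n-1}$, because $\sum_is_i(u)\le2/3$. Distinct signed sums of the $3^{-i}$ are at least $2\cdot3^{-n}$ apart, so the composition for $-u$ has no atom within $h$ of $y_0$.

The integrals of the tent function $(1-|y-y_0|/h)_+$ against the two PLDs therefore differ by at least $2^{-n-1}-nh/4\ge2^{-n-2}$. As distributions on $\mathbb R$, $\omega=\delta''-\delta'$. So the same difference is at most $4/h+2\le5/h$ times the distance between the ADP-graphs, which gives the claim.

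## B Proofs

**Proof of Lemma 1.** The condition $\omega_t(\infty)=0$ says that $P(S+t)=0$ implies $P(S)=0$. By iteration, the $P$-null sets are invariant under all translations. Since $\int P(S+t)\,dt=\operatorname{vol}(S)$, they are exactly the Lebesgue null sets. □

**Proof of Lemma 2.** Finite Rényi divergences exclude distinguishing events, so Lemma 1 applies. Translation is continuous in $L^1$, which gives Condition 1.

For $\alpha\in[0,1]$ we have $H_t(\alpha)\le1$. For other real $\alpha$ and $|t|\le r$, Condition 3 follows from Definition 4.2 applied to $\pm t$. To extend it, write $L_{2t}(x)=L_t(x)+L_t(x+t)$. The Cauchy–Schwarz inequality gives

$$H_{2t}(\alpha)^2\le\mathbb E\,e^{-(2\alpha-1)L_t(X)}\cdot\mathbb E\,e^{-L_t(X)-2\alpha L_t(X+t)}=H_t(2\alpha-1)\,H_t(2\alpha).$$

As $c$ is arbitrary, the uniform bound passes from any ball of shifts to the ball of twice the radius. □

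**Proof of Lemma 3.** The proof has three parts: subadditivity, linear growth, and the construction of the norm.

*Subadditivity.* By (1), $e^{-\rho(t)^2/8}$ is the autocorrelation of the unit vector $\sqrt p\in L^2$. So $\rho$ is continuous and even, $\rho(0)=0$, and $\rho(t)\to\infty$ as $|t|\to\infty$. The Neyman–Pearson lemma gives

$$\rho(t)=\sup_{0<P(S)<1}\big[\Phi^{-1}(P(S))-\Phi^{-1}(P(S+t))\big].$$

Telescoping yields $\rho(t+t')\le\rho(t)+\rho(t')$. This is the group privacy argument of [9].

*Linear growth.* For $\ell\ge0$ let $q_\ell=\Phi(-\ell)-\Phi(-\ell-1)$. Choose $K_\ell$ so that $S_\ell=\{x:|x|\le K_\ell,\ |V(x)|\le K_\ell\}$ has probability at least $1-q_\ell/2$. For $\rho(t)>0$ define

$$T_\ell(t)=t+\Big\{x\in S_\ell:\ -\ell-1\le\frac{L_t(x)-\rho(t)^2/2}{\rho(t)}\le-\ell\Big\}.$$

The set in braces has probability at least $q_\ell/2$, and $p\le e^{K_\ell}$ on it. So $T_\ell(t)\subseteq B(t,K_\ell)$ has volume at least $m_\ell=e^{-K_\ell}q_\ell/2$. On $T_\ell(t)$,

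$$\tfrac12\rho(t)^2-(\ell+1)\rho(t)-K_\ell\ \le\ V\ \le\ \tfrac12\rho(t)^2-\ell\rho(t)+K_\ell.\tag{4}$$

Let $b=1+\max_{|w|\le K_0+1}\rho(w)$ and fix $\ell=3+2b$. Cover $B(0,K_\ell)$ by $N$ unit balls centered in it. Given $t$ with $R=\rho(t)\ge2$, there is a center $v$ such that $T'=T_\ell(t)\cap B(t+v,1)$ has volume at least $m_\ell/N$. We claim that $\rho(t+v)\le R-1$ once $R$ exceeds a constant $R_0\geq 2$.

Suppose that $\rho(t+v)>R-1$. By (4), $V\ge R^2/2-2R-K_0$ on $T''=T_0(t+v)$. We have

$$\int\operatorname{vol}\big(T'\cap(T''-w)\big)\,dw=\operatorname{vol}(T')\operatorname{vol}(T''),$$

and the integrand vanishes for $|w|>K_0+1$. So for some $|w|\le K_0+1$, the set $T'\cap(T''-w)$ has volume at least a constant $m>0$ that does not depend on $t$. For large $R$, on this set $V\le R^2/2$ and

$$L_w\ge(\ell-2)R-K_0-K_\ell\ge2bR+b^2/2.$$

But $L_w(X)$ is Gauss with mean at most $b^2/2$ and standard deviation at most $b$. Therefore

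$$m\,e^{-R^2/2}\le\Pr[L_w(X)\ge2bR+b^2/2]\le e^{-2R^2}.$$

This fails for large $R$, which proves the claim.

Starting from any $t$, at most $\rho(t)$ steps of length at most $K_\ell$ thus lead into the bounded set $\{\rho\le R_0\}$. Hence $|t|\le K_\ell\,\rho(t)+O(1)$.

*The norm.* By Fekete's lemma, $\|t\|=\lim_{r\to\infty}\rho(rt)/r=\inf_{r>0}\rho(rt)/r$ exists and is at most $\rho(t)$. It is even, homogeneous and subadditive, and by linear growth it is a norm.

Subadditivity and continuity also give $\rho(t)\le C(1+|t|)$, so $|\rho(rt)-\rho(rt')|/r\le C(1/r+|t-t'|)$. The convergence is therefore uniform on the unit sphere. □

**Proof of Lemma 4.** We use $\max_t[\langle\theta,t\rangle-a\|t\|^2/2]=\|\theta\|_*^2/(2a)$. Since $\rho\ge\|\cdot\|$, for $0<\lambda'<\lambda$ we get

$$G(\lambda,\theta)\le e^{\|\theta\|_*^2/(2\lambda')}\int e^{-(\lambda-\lambda')\|t\|^2/2}dt.$$

This shows that $G$ is finite and satisfies (3).

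Multiply (1) by $e^{\langle\theta,t\rangle}$ and integrate over $t$. For real arguments, Tonelli's theorem gives (2) and shows that both factors are finite. Fubini's theorem then gives (2) for complex arguments.

Let $t$ attain the maximum above, so $\|t\|=\|\theta\|_*/a$. Integrating only over $T_0(t)$ and using (4) and Lemma 3,

$$\ln F(a,\theta)\ge\ln m_0-\tfrac a2\rho(t)^2-K_0+\langle\theta,t\rangle-K_0|\theta|=\frac{\|\theta\|_*^2}{2a}-o(|\theta|^2).$$

The matching upper bound follows from (2) and this lower bound for $1-a$, because $\frac1{a(1-a)}-\frac1{1-a}=\frac1a$.

Jensen's inequality gives $\int_{[0,1]^d}p(x+t)^{-3/2}dt\ge1$ for every $x$. Integrating (1) with $\alpha=-3/2$ over $t\in[0,1]^d$ thus shows that $F(5/2,0)<\infty$. For $a\in[1/2,3/2]$, the Cauchy–Schwarz inequality yields

$$F(a,\theta)^2\le F(\tfrac12,2\theta)\,F(2a-\tfrac12,0)\le F(\tfrac12,2\theta)\big[F(\tfrac12,0)+F(\tfrac52,0)\big].$$

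With (3), this is the uniform bound. Finally, $F$ is the Laplace transform of a positive measure, so it is holomorphic in the interior of its region of absolute convergence. □

**Proof of Lemma 5.** Write $v_j=v_j^\tau$. These functions are subharmonic, and $v_j(z)\le v_j(\operatorname{Re}z)$. On the real interval inside the strip they are convex and tend to $0$ by (3), hence locally uniformly. So $\limsup_jv_j\le0$ locally uniformly in the strip.

We use the following compactness theorem [13, Theorem 4.1.9]. Let a sequence of subharmonic functions on a domain be locally uniformly bounded above and not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\mathrm{loc}}$ to a subharmonic $v$, and along it $\limsup_jv_j\le v$ everywhere.

Every such limit $v$ satisfies $v\le0$, and $v\ge0$ at real points. By the maximum principle, $v\equiv0$. This applies to every subsequence, so the whole sequence converges. □

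**Proof of Lemma 6.** Take any sequence $\xi_j\in\mathbb R^d$ with $1\le N_j=\|\xi_j\|_*^2\to\infty$. For complex $\tau,\zeta$ with $|\tau|\le1/10$ and $|\zeta-1|\le1/2$, put

$$z=i+\zeta\tau,\qquad\alpha=\tau z,\qquad w_j(\tau,\zeta)=\frac{\ln|F(1-\alpha,-z\xi_j)|}{N_j}.$$

Here $|\alpha|<1/4$. By Lemma 4, $w_j$ is subharmonic in each variable near this set. It is bounded above by a constant $K\ge0$ that does not depend on the sequence.

*Real $\tau\neq0$.* Let $\kappa=\operatorname{Re}\zeta\in[1/2,3/2]$ and $q=-\operatorname{Re}(z^2)\ge0.95^2-0.15^2>1/2$. Then

$$\operatorname{Re}z=\tau\kappa,\qquad\operatorname{Re}\alpha=\tau^2\kappa\in(0,1),\qquad\operatorname{Re}\big(\alpha(1-\alpha)\big)=\tau^2(\kappa+q).$$

By Lemma 5, for each such $\tau$ we have $v_j^\tau(i+\zeta\tau)\to0$ in measure in $\zeta$. By Fubini's theorem and bounded convergence, this holds in measure in $(\tau,\zeta)$. Pass to a subsequence along which it holds almost everywhere.

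At each point of convergence, we combine (2) and (3) with $|G(\lambda,\theta)|\le G(\operatorname{Re}\lambda,\operatorname{Re}\theta)$ and obtain

$$\limsup_jw_j(\tau,\zeta)\le\frac{\kappa^2}{2(\kappa+q)}-\frac\kappa2=-\frac{\kappa q}{2(\kappa+q)}\le-\frac18.\tag{5}$$

*Imaginary $\tau$.* For $0<h<1/10$, let $\nu_h$ be the harmonic measure of the half-disc $\{|\tau|<1/10,\ \operatorname{Im}\tau<0\}$ at the point $-ih$. It is absolutely continuous with respect to arc length. Its mass $\gamma_h$ on the circular arc tends to $0$ as $h\to0$.

Subharmonicity in $\zeta$ and then in $\tau$ gives

$$w_j(-ih,1)\le\frac4\pi\int_{|\zeta-1|\le1/2}\int w_j(\tau,\zeta)\,d\nu_h(\tau)\,d^2\zeta.$$

Apply Fatou's lemma to $K-w_j$, using (5) on the diameter. For all $h$ below a constant $h_0$ that depends only on $K$,

$$\limsup_jw_j(-ih,1)\le-\tfrac18(1-\gamma_h)+K\gamma_h\le-\tfrac1{10}.$$

At $(\tau,\zeta)=(-ih,1)$ we have $z=i(1-h)$ and $\alpha=h(1-h)$. Every sequence $\xi_j$ has a subsequence as above. So for each $h<h_0$,

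$$\limsup_{|\xi|\to\infty}\frac{\ln\big|F\big(1-h(1-h),\,-i(1-h)\xi\big)\big|}{\|\xi\|_*^2}\le-\frac1{10}.$$

The numbers $h(1-h)$ fill an interval $(0,\alpha_0)$, and $F(1-\alpha,i\xi)$ is bounded in $\xi$. The lemma follows. □

**Proof of Theorem 1.** For Gauss noise, $L_t$ is affine, so $\omega_t$ is a Gauss PLD.

Conversely, assume that all $\omega_t$ are Gauss PLDs. Combine (2) and Lemma 6 with $|F(\alpha,i\xi)|\le F(\alpha,0)$. For every $\lambda$ in an interval $(0,\lambda_0)$, this gives $|G(\lambda,i\xi)|\le Ce^{-c|\xi|^2}$ with constants depending on $\lambda$. By Fourier inversion, $e^{-\lambda\rho^2/2}$ extends to an entire function $g_\lambda$ on $\mathbb C^d$ with $|g_\lambda(t)|\le C'e^{C'|t|^2}$. In particular, $\rho^2$ is smooth.

Fix $t\in\mathbb R^d$ and let $f_\lambda(r)=g_\lambda(rt)$ for $r\in\mathbb C$. Choose $\lambda,\lambda'\in(0,\lambda_0)$ with irrational ratio. The identity

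$$\frac{f_\lambda'}{\lambda f_\lambda}=\frac{f_{\lambda'}'}{\lambda'f_{\lambda'}}$$

holds on $\mathbb R$, and hence between meromorphic functions. Comparing residues, the orders of vanishing $m,m'$ at any point satisfy $m/\lambda=m'/\lambda'$. So both are $0$.

Thus $f_\lambda$ is zero-free and of order at most two. By Hadamard's factorization theorem, $\rho(rt)^2$ is a polynomial in $r$ of degree at most two. It is even and vanishes at $0$, so it equals $r^2\rho(t)^2$. Being smooth at $0$ and homogeneous of degree two, $\rho^2$ is a quadratic form. It is positive definite by Lemma 3.

Let $Y,Y'$ be independent with density $\sqrt p/F(1/2,0)$. By (1), $Y-Y'$ has a density proportional to $e^{-\rho^2/8}$, so it is Gauss. Cramér's theorem [7] states that independent real summands of a Gauss variable are Gauss. Applied to every linear functional, it shows that $Y$ is Gauss. Hence $p$ is proportional to the square of a Gauss density, and is itself one. □

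**Proof of Theorem 2.** For $\alpha\in(0,1)$, Hölder's inequality gives

$$|H_s(\alpha)-H_{s'}(\alpha)|\le\|A_s-A_{s'}\|_1^{1-\alpha}+\|B_s-B_{s'}\|_1^\alpha.$$

The $H_s$ are entire and locally uniformly bounded by Condition 3. By Vitali's theorem, $s\mapsto H_s$ is continuous for locally uniform convergence on $\mathbb C$. Moreover, $H_s(0)>0$ and $H_0\equiv1$.

*Case 1.* The inner distribution of a composition is the convolution of the inner distributions, so it is Gauss. The class therefore determines the PLD. The class is continuous in $\mathbf s$, as it is computed from the transform and its first two derivatives at $0$.

*Case 2.* We first construct $n$ statistics that the ADP-graph determines, and then show that they cannot be compressed.

Ostrovskii's theorem [12, 17] states that a zero-free entire characteristic function $f$ with $\ln^+\ln^+|f(z)|=o(|z|)$ belongs to a Gauss distribution. The inner distribution of $\omega_s$ has the characteristic function $H_s(-iz)/H_s(0)$, which satisfies this growth bound. So the set $U=\{s:H_s\text{ has a zero}\}$ is non-empty. It is open in $[0,1]$ by Hurwitz's theorem and does not contain $0$. Hence $s_*=\inf U\notin U$.

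For $R>0$ define

$$J_R(s)=\sum_{z:\,H_s(z)=0}(R-|z|)_+,$$

counting zeros with multiplicity. By Hurwitz's theorem, $J_R$ is continuous and vanishes near $s_*$. We can thus choose, inductively, points $a_1>\dots>a_n$ in $U$ and radii $R_1,\dots,R_n$ such that $J_j:=J_{R_j}$ satisfies

$$J_j(a_j)>0,\qquad J_j=0\ \text{ on }[s_*,a_i]\text{ for all }i>j.$$

Next, for $i=n,n-1,\dots,1$, choose a closed interval $I_i\subseteq[s_*,a_i]$ such that

- the values of $J_i$ at its endpoints differ by some $\Delta_i>0$, and
- each $J_j$ with $j>i$ varies by at most $\Delta_j/(8n)$ on it.

To find it, subdivide $[s_*,a_i]$ so finely that every piece has the second property. Some piece has the first, since $J_i(s_*)=0<J_i(a_i)$.

On the box $Q=I_1\times\dots\times I_n$, define

$$\Psi_j(\mathbf s)=\Delta_j^{-1}\sum_{i=1}^nJ_j(s_i)-c_j.$$

The terms with $i\ne j$ vary by at most $1/8$ in total. So the constants $c_j$ can be chosen such that $\Psi_j\le-3/8$ on one of the two faces where $s_j$ is extreme, and $\Psi_j\ge3/8$ on the other. The vector $\Psi(\mathbf s)$ depends only on the zeros of $\prod_iH_{s_i}$, so $\delta_{\mathbf s}$ determines it.

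Let $\mathcal K$ be the compact set of pairs in $Q^2$ with $\|\Psi(\mathbf s)-\Psi(\mathbf s')\|_\infty\ge1/8$. On $\mathcal K$, the function $\sup_\varepsilon|\delta_{\mathbf s}(\varepsilon)-\delta_{\mathbf s'}(\varepsilon)|$ is positive. As a supremum of continuous functions it is lower semicontinuous, so it has a minimum $\eta_n>0$.

It remains to show that an accountant $E$ with $k<n$ registers takes equal values on some pair in $\mathcal K$. If not, then $|E(\mathbf s)-E(\mathbf s')|\ge r$ on $\mathcal K$ for some $r>0$. Cover $E(Q)$ by finitely many open balls of radius $r$ with centers $E(\mathbf s^{(m)})$, where $\mathbf s^{(m)}\in Q$. Take smooth $\chi_m\ge0$ supported in these balls with sum $1$ on $E(Q)$. The smooth map

$$D=\sum_m\chi_m\,\Psi(\mathbf s^{(m)}):\mathbb R^k\to\mathbb R^n$$

satisfies $\|D\circ E-\Psi\|_\infty\le1/8$ on $Q$. So the $j$-th coordinate of $D\circ E$ is at most $-1/4$ on one $j$-th face and at least $1/4$ on the other. By the Poincaré–Miranda theorem, $D\circ E$ takes every value in $[-1/4,1/4]^n$. This is a contradiction, because a smooth image of $\mathbb R^k$ has measure zero in $\mathbb R^n$. □

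**Proof of Theorem 3.** By Theorem 1, some $\omega_t$ is not a Gauss PLD. By Lemma 2, it equals its inner distribution, and $(X,X-st)_{s\in[0,1]}$ is regular. So Case 2 of Theorem 2 applies. □

**Proof of Corollary 1.** Combining $f(s_1t),\dots,f(s_nt)$ successively by $g$ is an exact accountant with $k$ registers, for every $t$ and $n$. For $n=k+1$, this contradicts Theorem 3 unless $X$ is Gauss noise. □

**Proof of Lemma 7.** The proof of Theorem 3 works for every $t$ whose PLD is not Gauss. So suppose that $\omega_t$ is a Gauss PLD for all $|t|<r$; we derive a contradiction in each case. For $t\ne0$ these PLDs have positive variance, because no probability measure is invariant under a non-zero shift.

1. The privacy loss is bounded, so it cannot be Gauss with positive variance.

2. Here $V$ is finite and convex. Each $\langle\nabla V(X),t\rangle$ is the almost sure limit of $L_{st}(X)/s$ as $s\to0$, so $\nabla V(X)$ is Gauss. Cordero-Erausquin and Klartag [6] proved that, for a density $e^{-V}$ with $V$ finite and convex, the law of $\nabla V(X)$ is centered, is not supported in a hyperplane, and determines $V$ up to translation. The law $\mathcal N(0,\Sigma)$ arises from the noise $\mathcal N(0,\Sigma^{-1})$. So $X$ is Gauss noise.

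3. If $L_t'(x)=0$ for some $x$ and $0<t<r$, then $\Pr[|L_t(X)-L_t(x)|\le u]/u\to\infty$ as $u\to0$. This is impossible, since $\omega_t$ has a bounded density. Thus $V'(x+t)-V'(x)$ has constant sign on $\mathbb R\times(0,r)$, and $V'$ is monotone. As $e^{-V}$ is integrable, $V$ is convex, and the previous case applies.

4. For real $u$, the map $t\mapsto H_t(\frac12+iu)$ is the autocorrelation of $p^{1/2+iu}$, and hence a characteristic function. It is analytic near $0$ by (1), so it is real-analytic on $\mathbb R^d$ [15, Chapter 7]. The identity $H_t(\frac12+iu)=H_t(\frac12)^{1+4u^2}$ therefore extends from small $t$ to all $t$. By Fourier uniqueness for $e^{-y/2}d\omega_t(y)$, every $\omega_t$ is a Gauss PLD. Theorem 1 shows that $X$ is Gauss noise. □
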